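\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\one{\mathbf{1}}
\def\qed{\hfill$\square$\medskip}
\newcommand{\proof}{\noindent {\bf Proof:\ }}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Remark}[Definition]{Remark}
\newtheorem{Example}[Definition]{Example}

\begin{document}

\title{Dimension of the dual in a multidimensional ruin problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many coordinates a storage process needs in order to be dual to the ruin problem for $d$ insurance companies bound by a risk diversifying treaty. The surplus is a random walk regulated in the orthant by $R=I-P^t$, where $P\geq 0$ has zero diagonal and spectral radius less than $1$. Ruin means that all surpluses vanish together. We attach to $R$ a number $N\in\{d,d+1,\dots,\infty\}$ by counting directions in the orbit of a matrix semigroup. If $N<\infty$ there is a pathwise dual in $\R^N$, and under the net profit condition the ruin probability with capital $a$ equals $\P(M\geq\Lambda a)$, for a random vector $M$ and an $N\times d$ matrix $\Lambda$ depending only on $R$. No matrix with fewer than $N$ rows gives such a formula for all claim and interarrival laws.

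We prove that $N=d$ if and only if no company guarantees two others, and we characterize $N<\infty$ by the graph of the treaty; for irreducible $P$ the graph must be a single cycle. The same two criteria govern arbitrary continuous pathwise duals. When the second fails, the dimension needed over $n$ claims grows linearly in $n$. For almost every complete feedforward treaty, $\log N$ is of order $2^{d/2}$.
\end{abstract}

\section{Introduction}

For a single insurer, reading the claims backwards in time turns the ruin problem into a storage problem. The content of the store is one real number, and comparing it with the initial capital decides ruin for all capitals at once; see \cite{Sg1976,AS1996,AA2010}. For $d$ insurers that do not interact, the same device gives $d$ parallel queues \cite{BBRW2014}.

Ramasubramanian \cite{Ra2014} studied $d$ insurers that do interact. Under his risk diversifying treaty, Company $j$ pays a share $P_{ij}$ of each deficit of Company $i$. The surplus then solves a Skorokhod problem (SP) with reflection matrix $R=I-P^t$, and the network is ruined when the surplus vector is $0$. He proposed a dual storage network in $\R^d$, to be compared with the threshold $R^{-1}a$, where $a$ is the vector of initial capitals. He contrasted it with the general duals of B{\l}aszczyszyn and Sigman \cite{BS1999}, which are set-valued. The contrast raises a question that we have not seen asked. \emph{Given the treaty, how many dimensions does a dual need?}

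The answer is not always $d$. The pathwise equivalence stated in \cite{Ra2014} already fails for $d=2$ (Remark~\ref{Rem:counter}). For two companies it can be repaired by changing the dual. For three companies, each of which supports the other two, no continuous dual of any finite dimension exists.

In this paper we answer the question in terms of the graph of the treaty and a number $N=N(R)$ defined in Subsection 2.2. Say that $j$ \emph{guarantees} $i$ if $P_{ij}>0$. Under the standing hypothesis (H1) on $R$, our results are as follows.

\begin{enumerate}
\item For renewal input satisfying the net profit condition, $N$ is exactly the least number of rows of a matrix $\Lambda$ such that, for every input law, the ruin probability has the form $\P(M\geq\Lambda a)$ for some random vector $M$ (Theorems~\ref{Th:ruin} and \ref{Th:law}). When $N<\infty$, the formula comes from an explicit pathwise dual in $\R^N$ (Theorem~\ref{Th:dual}).

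\item $N=d$ if and only if no company guarantees two others. $N<\infty$ if and only if the graph satisfies condition (G2) below. Both criteria remain the same if the dual may be any continuous function of the input, read in any way. If (G2) fails, such a dual needs at least $\lfloor (n-3)/2\rfloor$ coordinates at time $n$ (Theorem~\ref{Th:class}).

\item If the graph is a rooted forest, both kinds of dual need one coordinate for each nonempty antichain of each tree (Theorem~\ref{Th:forest}). For almost every complete feedforward treaty, $N$ is doubly exponential in $d$ (Theorem~\ref{Th:double}).
\end{enumerate}

The obstruction is present in the basic example of independent Cram\'er--Lundberg companies. Under (H3) below, the lower bounds for continuous duals also hold for piecewise smooth duals that are only almost surely correct, with the horizon multiplied by $d$ (Theorem~\ref{Th:CL}).

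The closest positive result known to us is due to Harrison \cite{Ha2022}. By time reversal he obtained a two dimensional dual for reflected Brownian motion in the quarter plane, when $R$ has nonpositive off-diagonal entries. Ivanovs and Boxma \cite{IB2015} suspected a duality between their bivariate risk model and coupled processors; see also \cite{Iv2019}. Both works concern two dimensions, where no company can guarantee two others; Example~\ref{Ex:ring} gives the corresponding duality for a ring of any length. The idea of obtaining a dual by pulling sets back through the recursion is that of \cite{AS1996,BS1999}; see also \cite{SS2018}. We know of no earlier lower bound on the dimension of a dual for these networks. Matrices like those defining $N$ occur in algebra as representations of Hecke--Kiselman monoids \cite{GM2011,Fo2012}, and the upper bound in Theorem~\ref{Th:double} uses the word combinatorics of \cite{KM2009,DS2023}.

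Section 2 is deterministic. It contains the dual, the classification, and the feedforward case. Section 3 treats ruin probabilities and almost sure duals, and ends with examples. The hypotheses are collected next.

\subsection{Hypotheses}

Notation: Put $V=\{1,\dots,d\}$ and $Q=P^t$. For vectors, $x\geq y$ means $x_i\geq y_i$ for all $i$, and $x\gg y$ means $x_i>y_i$ for all $i$. We write $e_i$ for the $i$-th unit \emph{row} vector and $\one$ for a column of ones. For $D\subseteq V$, $x_D$ is the restriction of $x$ to $D$, and $x(D)=\sum_{i\in D}x_i$.

The \emph{graph} of the treaty has vertex set $V$ and an arc $j\to i$ when $j$ guarantees $i$, that is, when $Q_{ji}>0$. Paths and cycles are directed and simple, and a cycle may have length $2$. A vertex is \emph{branching} if it has at least two out-neighbours.

\begin{description}
\item[(H1)] $R=I-Q$, where $Q$ is nonnegative, has zero diagonal, and has spectral radius less than $1$.

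\item[(H2)] The inputs are $U_k=A_kc-X_k$, with premium rates $c\gg0$. The interarrival times $A_k>0$ are i.i.d., the claim vectors $X_k\in\R^d_+$ are i.i.d., and the two sequences are independent. All means are finite, and $\E U_1\gg0$.

\item[(H3)] $A_k$ is exponential and $X_k=J_ke_{I_k}^t$, for i.i.d.\ pairs $(I_k,J_k)$. The label $I_k$ takes every value in $V$ with positive probability. Given $I_k$, the size $J_k$ has a density that is positive on $(0,\infty)$. Some column of $R^{-1}$ is $\gg0$.

\item[(G1)] There is no branching vertex.

\item[(G2)] Whenever a cycle $\Gamma$ can be reached from a branching vertex $j$, all out-neighbours of $j$ lie on $\Gamma$.
\end{description}

We assume (H1) throughout. Hypotheses (H2) and (H3) are used only in Section 3.

\begin{Remark}\label{Rem:graph}{\rm
(i) By (H1), every principal submatrix $R_{DD}$ has the nonnegative inverse $\sum_{k\geq0}Q_{DD}^k$.

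(ii) Condition (G2) holds under (G1), and it holds for every acyclic graph.

(iii) Under (G2) no vertex of a cycle is branching. Indeed, suppose $j\in\Gamma$ has successor $i$ on $\Gamma$ and another out-neighbour $i'$. Then $i'\in\Gamma$, so the arc $j\to i'$ lies on a cycle that misses $i$, contrary to (G2). In particular, for irreducible $P$ and $d\geq2$, (G2) holds if and only if the graph is a single cycle.}
\end{Remark}

\section{Deterministic setup}

Here the input is a fixed sequence $u=(u_1,\dots,u_n)$ of vectors in $\R^d$.

\subsection{SP and least elements}

For $\eta\in\R^d$, the linear complementarity problem
\[ z=\eta+Ry,\qquad y\geq0,\quad z\geq0,\quad \langle y,z\rangle=0 \]
has a unique solution $y=\Phi(\eta)$, $z=\Psi(\eta)$, which is continuous in $\eta$; see \cite{CPS1992}. Moreover, $\Phi(\eta)$ is the least $y\geq0$ with $\eta+Ry\geq0$. For if $y'$ is another such vector, complementarity gives $(y-y')^+\leq Q(y-y')^+$, so $(y-y')^+=0$ by (H1).

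The solution of the SP with initial capital $a\in\R^d_+$ is given by $z^{(a)}_0=a$, $y^{(a)}_0=0$ and
\[ z^{(a)}_k=\Psi(z^{(a)}_{k-1}+u_k),\qquad
\Delta y^{(a)}_k=y^{(a)}_k-y^{(a)}_{k-1}=\Phi(z^{(a)}_{k-1}+u_k). \]
As in \cite{Ra2014}, \emph{ruin} at time $n\geq1$ means $z^{(a)}_n=0$, and \emph{ss-ruin} means $\Delta y^{(a)}_n\gg0$.

For $D\subseteq V$ and $\beta\in\R^D$, let $T_{D,\beta}(\theta)$ be the least vector $\theta'\geq\theta$ with $(R\theta')_D\geq\beta$. Put $T=T_{V,0}$. Let $B_D$ be the matrix such that $B_D\theta$ agrees with $\theta$ off $D$ and $(RB_D\theta)_D=0$. It is nonnegative by Remark~\ref{Rem:graph}(i). The matrix $B_j=B_{\{j\}}$ replaces $\theta_j$ by $(Q\theta)_j$.

\begin{Lemma}\label{Lem:T}
(i) $T_{D,\beta}(\theta)$ exists and agrees with $\theta$ off $D$. It is continuous in $(\theta,\beta)$ and nondecreasing in $\theta$. For $\eta\in\R^d$,
\begin{equation}\label{shift}
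T_{D,\beta+(R\eta)_D}(\theta+\eta)=T_{D,\beta}(\theta)+\eta .
\end{equation}

(ii) Given $D$ and a bounded set of vectors $\theta$, there is $\beta$ such that $T_{D,\beta}(\theta)-B_D\theta$ is constant on that set.

(iii) Put $b_k=-(u_1+\dots+u_k)$ and $\theta^{(k)}=R^{-1}a+y^{(a)}_k$. Then $\theta^{(k)}=T_{V,b_k}(\theta^{(k-1)})$. Ruin at time $n$ is equivalent to $\theta^{(n-1)}\leq R^{-1}b_n$, and ss-ruin to $\theta^{(n-1)}\ll R^{-1}b_n$.
\end{Lemma}

\proof The off-diagonal entries of $R$ are nonpositive, so raising coordinates outside $D$ never helps to meet the constraint. Thus $T_{D,\beta}(\theta)=\theta+y$, where $y$ is supported on $D$ and solves the complementarity problem with data $(R\theta)_D-\beta$ and $R_{DD}$. Now (i) follows from the definition.

For (ii) take $\beta=sR_{DD}\one$ with $s$ large. Then $y_D=s\one-R_{DD}^{-1}(R\theta)_D$ is nonnegative on the given set, and it makes every constraint an equality. So $T_{D,\beta}(\theta)$ is $B_D\theta$ with $s$ added to the coordinates in $D$.

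For (iii), note that $z^{(a)}_k=R\theta^{(k)}-b_k$. The recursion is the least element property of $\Phi$. Since $R\theta\geq b_n$ implies $\theta\geq R^{-1}b_n$, we have $\theta^{(n)}=R^{-1}b_n$ exactly when $\theta^{(n-1)}\leq R^{-1}b_n$. In that case $\Delta y^{(a)}_n=R^{-1}b_n-\theta^{(n-1)}$. Finally, ss-ruin implies ruin by complementarity. \qed

We refer to the operation in (ii) as \emph{overwriting} $D$. The least element property also gives
\begin{equation}\label{PsiT}
R^{-1}\Psi(x)=T(R^{-1}x).
\end{equation}
Hence the nonnegative vector $R^{-1}z^{(a)}_n$ is continuous and nondecreasing in $a$ and in the inputs. In particular, ruin at time $n$ persists when capital or inputs are lowered.

\begin{Remark}\label{Rem:counter}{\rm
Lemma 2.6 and Theorem 2.7 of \cite{Ra2014} assert, for $a=0$, that ss-ruin occurs at time $n$ if $-R^{-1}(u_k+\dots+u_n)\gg0$ for all $k\leq n$. Take
\[ R=\begin{pmatrix}1&-1/2\\0&1\end{pmatrix},\qquad
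u_1=\binom{-2}{4},\qquad u_2=\binom{2}{-6}. \]
The two reversed sums are $(1,6)^t$ and $(1,2)^t$. However, $z^{(0)}_1=(0,4)^t$ and $z^{(0)}_2=(1,0)^t$, so there is no ruin. We therefore use none of the duality results of \cite{Ra2014}. A journal article on the same duality \cite{Ra2016} has a correction note \cite{Ra2021}; according to its abstract, the note concerns the ladder height distribution.}
\end{Remark}

\subsection{A storage network in $N$ dimensions}

Regard a nonnegative row vector $\nu$ as a distribution of mass on $V$. Then $\nu B_j$ is obtained by \emph{toppling} $j$: the mass $\nu_j$ is removed, and each vertex $i$ receives $\nu_jQ_{ji}$. For a word $\omega=j_1\cdots j_k$, possibly empty, put $B_\omega=B_{j_1}\cdots B_{j_k}$.

\begin{Definition}
$\cN$ is the set of probability row vectors that are proportional to some nonzero $e_iB_\omega$, and $N=N(R)$ is its cardinality.
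\end{Definition}

Thus $\cN$ is countable and contains $e_1,\dots,e_d$. Suppose $N<\infty$. Let $\Lambda$ be the nonnegative $N\times d$ matrix with rows $\nu R^{-1}$, $\nu\in\cN$. For $w\in\R^{\cN}_+$ define
\begin{equation}\label{Pi}
\Pi(w)_\nu=\max\{(\Lambda a)_\nu:\ a\geq0,\ \Lambda a\leq w\}.
\end{equation}
This linear program is feasible and bounded, so $\Pi$ is continuous and piecewise linear. Given $w_0\geq0$, put
\begin{equation}\label{dualrec}
w_k=\Pi(w_{k-1})-\Lambda u_{n+1-k},\qquad 1\leq k\leq n.
\end{equation}
The recursion is stopped at the first time $\sigma$ at which $w_k\geq0$ fails. Let $\sigma_{bd}$ be the first $k\geq1$ at which $w_k\gg0$ fails. Either time is $+\infty$ if there is no such $k$. One may think of $N$ depots. Before each delivery, every stock is cut down to the largest level that some capital vector could use without exceeding the other stocks.

\begin{Theorem}\label{Th:dual}
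Assume (H1) and $N<\infty$. For $a\in\R^d_+$ and $w_0\geq0$,
\begin{equation}\label{duality}
\Lambda z^{(a)}_n\leq w_0\quad\Longleftrightarrow\quad n<\sigma\ \mbox{ and }\ w_n\geq\Lambda a .
\end{equation}
If $w_0=0$, the left side is ruin at time $n$. In that case ss-ruin at time $n$ is equivalent to $n<\sigma_{bd}$ and $w_n\gg\Lambda a$.
\end{Theorem}

\proof We first show that for every row vector $\nu\geq0$,
\begin{equation}\label{sup}
\nu T(\theta)=\sup_\omega\,\nu B_\omega\theta .
\end{equation}
As $B_jT(\theta)\leq T(\theta)$, we have $B_\omega\theta\leq B_\omega T(\theta)\leq T(\theta)$. Conversely, start at $\theta$, let $j$ run cyclically through $V$, and replace the current vector $x$ by $\max(x,B_jx)$. This maximum is $x$ or $B_jx$, so each iterate has the form $B_\omega\theta$. The iterates increase and are bounded by $T(\theta)$. Their limit $x$ satisfies $x\geq Qx$, so it equals $T(\theta)$. This proves \eqref{sup}.

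Fix $w\geq0$ and let $C=\{\theta:\nu T(\theta)\leq w_\nu\mbox{ for all }\nu\in\cN\}$. By \eqref{sup}, $C$ is defined by the inequalities $\nu B_\omega\theta\leq w_\nu$. Those with $\nu B_\omega=0$ are vacuous, and the others have normals in $\cN$ up to a positive factor. Therefore
\[ C=\{\theta:\ \nu\theta\leq\sup_{x\in C}\nu x\ \mbox{ for all }\nu\in\cN\}. \]
If $x\in C$, then $T(x)\in C$ and $T(x)\geq x$. So the supremum may be restricted to the fixed points of $T$, which are the vectors $R^{-1}a$ with $a\geq0$. It therefore equals $\Pi(w)_\nu$. In view of \eqref{PsiT} we have shown that
\begin{equation}\label{onestep}
\Lambda\Psi(x)\leq w\quad\Longleftrightarrow\quad\Lambda x\leq\Pi(w),\qquad x\in\R^d,\ w\geq0.
\end{equation}
Hence, if $w_{k-1}\geq0$, then $\Lambda z^{(a)}_{n+1-k}\leq w_{k-1}$ is equivalent to $\Lambda z^{(a)}_{n-k}\leq w_k$. The latter forces $w_k\geq0$. Induction on $k$ gives \eqref{duality}.

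If $w\gg0$, the function $\theta\mapsto\max_\nu\nu T(\theta)/w_\nu$ is finite, convex and positively homogeneous by \eqref{sup}. So the set where it is less than $1$ is the interior of $C$. Thus \eqref{onestep} also holds with $\ll$ on both sides when $w\gg0$. For $w_0=0$, Lemma~\ref{Lem:T}(iii) shows that ss-ruin means $R^{-1}z^{(a)}_{n-1}\ll-R^{-1}u_n$, that is, $\Lambda z^{(a)}_{n-1}\ll w_1$. The same induction finishes the proof. \qed

\subsection{Continuous duals}

A dual need not be read through a linear threshold. To cover other possibilities, define the \emph{ruin set}
\[ K(u)=\{a\in\R^d_+:z^{(a)}_n=0\}, \]
and put $\cA_n=\{u\in(\R^d)^n:K(u)\neq\emptyset\}=\{u:z_n^{(0)}=0\}$.

\begin{Definition}
$\delta_n$ is the least $m$ for which there is a continuous map $F:\cA_n\to\R^m$ such that $F(u)=F(u')$ implies $K(u)=K(u')$. Put $\delta=\sup_n\delta_n$.
\end{Definition}

Here $F(u)$ is the state of the dual at time $n$. It need not come from a recursion, ruin may be read from it in any way, and the dual may be killed outside $\cA_n$. Theorem~\ref{Th:dual} and the choice $F(u)=u$ give
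\begin{equation}\label{upper}
\delta_n\leq\min(N,nd).
\end{equation}
Prefixing a zero input does not change the ruin set, so $\delta_n$ is nondecreasing in $n$.

For lower bounds we need many different ruin sets. A \emph{schedule of length $n$} consists of $n-1$ operations $T_{D_k,\beta_k}$, applied in turn, followed by a test $(D,\kappa)$ with $\kappa\in\R^D$. It \emph{accepts} $\theta$ if the vector $\theta'$ produced from $\theta$ by the operations satisfies $\theta'_D\leq\kappa$.

\begin{Lemma}\label{Lem:sim}
Consider a schedule of length $n$ with fixed sets $D_k,D$, whose data $\beta_k,\kappa$ depend continuously on a parameter $t$ in a compact cube of dimension $m\geq0$. Let $\Theta\subset\R^d$ be bounded. Then there are $a_*\in\R^d$ and a continuous map $t\mapsto u(t)\in(\R^d)^n$ such that, for all $\theta\in\Theta$, we have $a_*+R\theta\gg0$ and
\[ a_*+R\theta\in K(u(t))\quad\Longleftrightarrow\quad\mbox{the schedule with parameter $t$ accepts }\theta. \]
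If the accepted subsets of $\Theta$ are nonempty and differ for different $t$, then $\delta_n\geq m$.
\end{Lemma}

\proof All vectors produced from $\Theta$ stay in a bounded set, uniformly in $t$. Extend each $\beta_k$ to $V$ by a very negative constant, and extend $\kappa$ by a very large constant. The added constraints then hold automatically, so we may assume $D_k=D=V$.

Choose $a_*$ large. Define $u(t)$ by $b_k=a_*+\beta_k$ for $k<n$, and $b_n=a_*+R\kappa$. Take $a=a_*+R\theta$. By \eqref{shift} and Lemma~\ref{Lem:T}(iii), $\theta^{(n-1)}=R^{-1}a_*+\theta'$. So ruin at time $n$ means $\theta'\leq\kappa$.

Under the last hypothesis, $t\mapsto F(u(t))$ is a continuous injection of an $m$-cube into $\R^{\delta_n}$. Invariance of domain gives $\delta_n\geq m$. \qed

{\bf Note:} Call one of finitely many linear inequalities \emph{essential} if at some point it is an equality while all the others are strict. Suppose all of them are essential, and let $\Theta$ be a large ball. Then, under small changes of the right sides, the solution set in $\Theta$ determines the right sides: each is the maximum of the corresponding left side.

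\subsection{Classification of treaties}

\begin{Theorem}\label{Th:class}
Assume (H1).

(i) If (G1) holds, then $\delta_n=N=d$ for all $n\geq1$. If (G1) fails, then $N\geq\delta_n\geq d+1$ for all $n\geq2$.

(ii) If (G2) holds, then $\delta\leq N<\infty$.

(iii) If (G2) fails, then $\lfloor(n-3)/2\rfloor\leq\delta_n\leq nd$ for all $n$. In particular $\delta=N=\infty$.
\end{Theorem}

\proof (i) The schedule consisting only of the test $\theta\leq\kappa$ gives $\delta_1\geq d$. Under (G1), toppling takes a point mass to a point mass or to $0$, so $N=d$.

Suppose $j$ is branching. The operation $T_{\{j\},\beta}$ followed by the test $(V,\kappa)$ accepts $\theta$ exactly when
\[ \theta\leq\kappa,\qquad (Q\theta)_j\leq\kappa_j-\beta. \]
At $\kappa=0$, $\beta=1$, these $d+1$ inequalities are essential. For $\theta_l\leq0$, take $\theta_l=0$ and all other coordinates very negative; this works because $j$ has an out-neighbour other than $l$. For the last inequality, take a suitable negative multiple of $\one$. Lemma~\ref{Lem:sim} with parameter $(\kappa,\beta)$ gives $\delta_2\geq d+1$.

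(ii) We show that each $e_i$ yields finitely many directions. Suppose first that no cycle can be reached from $i$. Order the vertices reachable from $i$ so that all arcs point forward. Read the set of occupied vertices as a binary number, with the first vertex most significant. Toppling an occupied vertex decreases this number, and toppling an empty vertex does nothing. So there are finitely many vectors $e_iB_\omega$.

Now suppose that a cycle $\Gamma$ can be reached from $i$. The vector $e_iB_\omega$ stays a point mass, at a vertex from which $\Gamma$ can be reached, until an occupied branching vertex is toppled. By (G2) the mass then lies on $\Gamma$, in one of finitely many directions. It is thus enough to show that a nonnegative vector supported on $\Gamma$ yields finitely many directions.

By Remark~\ref{Rem:graph}(iii) we may label $\Gamma$ by the integers modulo $L$, so that the only arc out of $p$ is $p\to p+1$. Define $g$ on the integers by $g(0)=1$ and $g(p+1)=Q_{p,p+1}\,g(p)$. Our vector can be written as
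\[ \sum_{r=1}^L\alpha_r\,g(p_r)\,e_{p_r},\qquad p_r=r,\quad\alpha_r\geq0. \]
Toppling $j$ keeps the $\alpha_r$ and adds $1$ to every $p_r\equiv j$. It preserves the inequalities
\[ p_1\leq p_2\leq\dots\leq p_L\leq p_1+L, \]
because equal terms of this chain move together. Adding $L$ to all the $p_r$ only multiplies the vector by $g(L)$. Up to such shifts there are finitely many tuples $(p_r)$, so $N<\infty$.

(iii) Let $\Gamma_0$ be a cycle reachable from a branching vertex $j$ that has an out-neighbour off $\Gamma_0$. Let $i$ be an out-neighbour of $j$ at least distance from $\Gamma_0$. If $i\in\Gamma_0$, let $i'$ be an out-neighbour off $\Gamma_0$. Otherwise let $i'$ be any other out-neighbour. In both cases $i'\notin\Gamma_0$, and a shortest path from $i$ to $\Gamma_0$ avoids $i'$.

Let $\Gamma$ be a shortest cycle all of whose vertices lie on $\Gamma_0$. The only arcs between vertices of $\Gamma$ are those of the cycle itself. Also $i'\notin\Gamma$, and some path from $i$ to $\Gamma$ avoids $i'$.

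We first store $m$ numbers on $\Gamma$. Write $\Gamma=\{\gamma_1,\dots,\gamma_L\}$ with arcs $\gamma_k\to\gamma_{k-1}$, where $\gamma_0=\gamma_L$. Put $q_k=Q_{\gamma_k\gamma_{k-1}}$ and $\rho=q_1\cdots q_L$. Then $0<\rho<1$ by (H1). Let $v$ be the column vector that vanishes off $\Gamma$ and has $v_{\gamma_k}=q_1\cdots q_k/\rho$. Then $v_{\gamma_L}=1$ and
\[ (Rv)_{\gamma_1}>0,\qquad (Rv)_{\gamma_k}=0\quad(2\leq k\leq L). \]
Apply $T_{\{\gamma_1\},0}$ and then $T_{\Gamma\setminus\{\gamma_1\},0}$ to $xv$, where $x\in\R$. If $x\geq0$, nothing changes. If $x<0$, the first operation raises coordinate $\gamma_1$ to $q_1x=\rho xv_{\gamma_1}$, and the second raises each other coordinate $\gamma_k$ to $\rho xv_{\gamma_k}$. In both cases the result is $\max(x,\rho x)v$.

Let $h=B_\Gamma e_{i'}^t$. Then $h\geq0$, $h_{i'}=1$ and $(Rh)_\Gamma=0$. By \eqref{shift}, the same two operations, with data the restrictions of $\tau Rv$, act as
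\[ xv+sh\ \longmapsto\ f_\tau(x)\,v+sh,\qquad f_\tau(x)=\max\{x,\ \tau+\rho(x-\tau)\}. \]
Perform this pair of operations for $\tau=t_1,\dots,t_m$ in turn, where $|t_l-l|\leq1/3$. Put $G_t=f_{t_m}\circ\dots\circ f_{t_1}$. The map $f_\tau$ fixes $[\tau,\infty)$ pointwise and maps $(-\infty,\tau)$ into itself with slope $\rho$. Hence $G_t$ has slope $\rho^{m-l}$ on $(t_l,t_{l+1})$, where $t_0=-\infty$ and $t_{m+1}=\infty$. Its break points are exactly $t_1,\dots,t_m$.

We now use the branching at $j$ to make $G_t$ visible in the ruin set. Overwrite $D=V\setminus(\Gamma\cup\{i'\})$, then overwrite $\{j\}$, and then test coordinate $j$. On a given bounded set, and with a suitable $\kappa$, these three steps accept $\theta$ exactly when $\lambda\theta\leq0$, where $\lambda=e_jQB_D\geq0$.

We have $\lambda h\geq Q_{ji'}>0$. The vector $B_Dv$ is nonnegative, is positive on $\Gamma$, and agrees with $QB_Dv$ on $D$. Following backwards the path from $i$ to $\Gamma$ that avoids $i'$, we get $(B_Dv)_i>0$. So $\lambda v>0$.

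The whole schedule has length $2m+3$. Take $\Theta=\{xv+sh:0\leq x\leq m+1,\ |s|\leq s_0\}$ with $s_0$ large. The vectors $v,h$ are linearly independent, and the schedule accepts $xv+sh\in\Theta$ exactly when
\[ s\leq-\frac{\lambda v}{\lambda h}\,G_t(x). \]
The accepted set thus determines $G_t$ on $[0,m+1]$, and hence $t$. Lemma~\ref{Lem:sim} gives $\delta_{2m+3}\geq m$. The other assertions follow from \eqref{upper} and the monotonicity of $\delta_n$. \qed

\subsection{Feedforward treaties}

For an acyclic graph the dual is finite dimensional, but it can be large. Suppose first that, in addition, each company has at most one guarantor. The graph is then a \emph{rooted forest}, with arcs directed away from the roots. An \emph{antichain} is a set of vertices none of which can be reached from another.

\begin{Theorem}\label{Th:forest}
Assume (H1), and let the graph be a rooted forest. Then $\delta=N$, and this number is the sum over the trees of the number of nonempty antichains in each.
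\end{Theorem}

\proof Conjugating $R$ by a positive diagonal matrix is a change of monetary units, and it changes neither $N$ nor $\delta$. So we may assume that all nonzero entries of $Q$ equal $1$.

Consider first a single tree with root $o$. Toppling replaces an occupied vertex by its children. Hence every $e_iB_\omega$ is the indicator of an antichain. For an antichain $S$, let $\bar S$ be the set of its members and their descendants. Starting from $e_o$ and toppling the vertices outside $\bar S$ from the root downwards, we obtain the indicator of $S$. This identifies $N$.

Put $V'=V\setminus\{o\}$, $g_i=2^i$ for $i\in V'$, and $\bar g=g(V')$. Below, $S$ and $S'$ range over the antichains in $V'$, including $\emptyset$. The integers $s(S)=g(\bar S)$ are distinct. For $\tau\in\R$, the vector $x=T_{V',\tau g}(\theta)$ satisfies $x_i=\max\{\theta_i,\ \tau g_i+(Qx)_i\}$ on $V'$. Induction from the leaves gives
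\begin{equation}\label{tree}
(Qx)_o=\max_S\,\{\theta(S)+\tau(\bar g-s(S))\}.
\end{equation}

Take parameters $\kappa$ and $\varepsilon_S$, with $|\varepsilon_S|\leq1/2$ and $\varepsilon_\emptyset=0$. There are $N$ free parameters. Run through the antichains $S'$ in decreasing order of $s'=s(S')$. For each one, apply $T_{V',\tau g}$ and then $T_{\{o\},\beta}$, where
\[ \tau=-2s',\qquad \beta=\kappa+2s'\bar g-(s')^2-1-\varepsilon_{S'} . \]
Finish with the test $(\{o\},\kappa)$.

The values of $\tau$ increase, and the root coordinate does not affect the others. So \eqref{tree} applies at each stage with the original $\theta$. Moreover,
\[ \beta+\tau(\bar g-s)=\kappa+s^2-(s-s')^2-1-\varepsilon_{S'}. \]
For $s=s(S)$ this is largest at $S'=S$. Hence $\theta$ is accepted exactly when
\begin{equation}\label{treeineq}
\theta_o\leq\kappa,\qquad \theta(S)\leq 1-s(S)^2+\varepsilon_S\quad\mbox{for all }S\neq\emptyset .
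\end{equation}

These inequalities are essential when all parameters are $0$. This is clear for the first one. For the others put $\alpha=R\theta$, so that $\theta(S)=\alpha(\bar S)$ and $\theta_o=\alpha(V)$. Given $S\neq\emptyset$ with $s=s(S)$, take $\alpha_i=g_i(1-s^2)/s$ on $\bar S$, and take $\alpha_i$ very negative elsewhere. The inequality for $S$ is then an equality. It is strict for $o$, and for every $S'$ with $\bar S'\not\subseteq\bar S$. It is also strict when $\emptyset\neq\bar S'\subsetneq\bar S$, because $(1-s^2)/s$ is strictly decreasing in $s>0$. Lemma~\ref{Lem:sim} now gives $\delta\geq N$.

For several trees, run their operations one after another and test all the roots at the end. The accepted set is the product of the sets \eqref{treeineq}, and all its inequalities are again essential. \qed

A treaty is \emph{complete feedforward} if $Q_{ji}>0$ exactly when $j<i$.

\begin{Theorem}\label{Th:double}
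For every acyclic treaty, $\log_2N\leq2^{\lfloor d/2\rfloor+4}$. If $d\geq6$, then $\log_2N\geq2^{\lfloor d/2\rfloor-2}-1$ for Lebesgue almost every complete feedforward treaty.
\end{Theorem}

The size of Kiselman's semigroup has the same kind of growth \cite{DS2023}, and the first half of the proof rests on the relations in \cite[Lemma 1]{KM2009}. Since we count directions and not semigroup elements, we give a direct argument.

\medskip
\proof Label the vertices so that arcs go from lower to higher labels. If $\omega$ uses only letters greater than $i$, then $B_iB_\omega B_i=B_iB_\omega$, since no mass returns to $i$. If $\omega$ uses only letters less than $i$, then $B_iB_\omega B_i=B_\omega B_i$, since the mass released from $i$ is not moved by $\omega$. So in a shortest word representing a given matrix, any two consecutive occurrences of $i$ are separated both by a smaller letter and by a larger letter. By induction from either end, $i$ occurs at most $n_i=2^{\min(i-1,d-i)}$ times.

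Put $k=\lfloor(d-1)/2\rfloor$ and $\ell=\sum_in_i$, so that $d\leq\ell<2^{k+2}$. Each shortest word is a prefix of a word with exactly $n_i$ copies of each $i$. The number of such longer words is $\ell!/\prod_in_i!\leq\prod_i(\ell/n_i)^{n_i}$. Therefore
\[ \log_2N\leq\log_2(d(\ell+1))+2\sum_{r=0}^k2^r(k+2-r)\leq 2(k+2)+12\cdot2^k\leq2^{k+4}. \]

For the lower bound, now put $k=\lfloor d/2\rfloor-2$ and $\ell=2^k-1$, and let
\[ D_1=\{3,\dots,k+2\},\qquad h=k+3,\qquad D_2=\{k+4,\dots,2k+3\}. \]
We shall deliver $\ell$ packets of mass from $D_1$ to $h$, and use $D_2$ to record when each packet leaves $h$.

In $e_1B_1$ all of $D_1$ is occupied. Repeatedly topple the highest occupied vertex of $D_1$. This empties that vertex and occupies all higher ones, so it is a binary countdown from $2^k-1$. It gives letters $i_1,\dots,i_\ell\in D_1$, each occupied when it is toppled.

Next start with the column $x=e_d^t$, for which $Qx-x$ is positive on $D_2$. Repeatedly replace $x$ by $B_jx$, where $j$ is the lowest vertex of $D_2$ at which $Qx-x$ is positive. This strictly increases $x_j$. It makes $Qx-x$ zero at $j$ and positive at the lower vertices of $D_2$, and leaves it unchanged at the higher ones. This countdown also has $\ell$ steps. Call its letters, in order, $j_\ell,\dots,j_1$, and put
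\[ g_p=e_hQB_{j_p}\cdots B_{j_\ell}e_d^t,\qquad g_{\ell+1}=0. \]
Then $g_1>\dots>g_\ell>g_{\ell+1}$. Neither sequence of letters depends on the values of the positive entries of $Q$.

For $E\subseteq\{1,\dots,\ell\}$ define
\[ \nu^E=e_1B_1\prod_{p=1}^{\ell}\big(B_{i_p}\,C_p\,B_{j_p}\big),
\qquad C_p=\begin{cases}B_h,&p\in E,\\ I,&p\notin E,\end{cases} \]
with factors written from left to right. Then $\nu^E_2=Q_{12}$ for every $E$. Let $f_p$ be the mass that $h$ receives when $i_p$ is toppled, with the initial mass $Q_{1h}$ included in $f_1$. It does not depend on $E$. This packet leaves $h$ at step $r_E(p)=\min\{r\geq p:r\in E\cup\{\ell+1\}\}$, the value $\ell+1$ meaning that it never leaves. By linearity,
\[ \nu^E_d=f_0+\sum_{p=1}^\ell f_p\,g_{r_E(p)}, \]
where $f_0$ comes from mass that avoids $h$ and does not depend on $E$.

Regard these quantities as polynomials in the $Q_{ji}$, $j<i$. Each $f_p$ is a nonempty sum of monomials of paths from $1$ to $h$. The monomial of a path arrives at its endpoint at most once, by induction on the length of the path. So the $f_p$ have disjoint sets of monomials. They involve only the $Q_{ji}$ with $i\leq h$, whereas the $g_p$ are distinct polynomials in the $Q_{ji}$ with $j\geq h$. Hence the polynomial $\nu^E_d$ determines $r_E$, and so it determines $E=\{p:r_E(p)=p\}$.

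Outside the zero sets of finitely many nonzero polynomials, the $2^\ell$ ratios $\nu^E_d/\nu^E_2$ are therefore distinct. Thus $N\geq2^\ell$. \qed

{\bf Note:} For a general treaty satisfying (G2) we do not determine $\delta$ exactly. In particular, the doubly exponential lower bound is proved for $N$ and not for $\delta$.

\section{Stochastic setup}

Let $Z^{(a)}_n$ be the surplus obtained from the inputs $U_1,U_2,\dots$, and let
\[ \psi(a)=\P(Z^{(a)}_n=0\mbox{ for some }n\geq1) \]
be the ruin probability. If $X_1$ has a density on $\R^d$, then ruin and ss-ruin coincide almost surely, by Lemma~\ref{Lem:T}(iii). A duality that holds only in law, or only almost surely, might conceivably need fewer coordinates than a pathwise one. We now examine these two possibilities.

\subsection{Ruin probability}

Ruin at time $n$ forces $R^{-1}(U_1+\dots+U_n)\leq0$. Under (H2) this happens only finitely often, by the strong law of large numbers. The Markov property then gives $\psi(0)<1$.

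Call the law of the inputs a \emph{model}. A real $m\times d$ matrix $\Lambda'$ \emph{represents} the model if there is a random vector $M$ in $[-\infty,\infty]^m$ such that
\begin{equation}\label{rep}
\psi(a)=\P(M\geq\Lambda'a)\qquad\mbox{for all }a\in\R^d_+.
\end{equation}
The ruin formula in \cite[Theorem 3.7]{Ra2014} has this form, with $\Lambda'=R^{-1}$ and with $\gg$ in place of $\geq$.

If $N<\infty$, define a Markov chain by $W_0=0$ and $W_k=\Pi(W_{k-1})-\Lambda U_k$. Stop it at its exit time $\sigma$ from $\R^{\cN}_+$.

\begin{Theorem}\label{Th:ruin}
Assume (H1), (H2) and (G2). Then $\E\sigma<\infty$ and
\begin{equation}\label{ruinformula}
\psi(a)=\frac1{\E\sigma}\sum_{n\geq1}\P(n<\sigma,\ W_n\geq\Lambda a),\qquad a\in\R^d_+ .
\end{equation}
In particular, $\Lambda$ represents every model satisfying (H2).
\end{Theorem}

\proof Reversing $U_1,\dots,U_n$ preserves their joint law. So Theorem~\ref{Th:dual} gives
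\[ \P(Z^{(a)}_n=0)=\P(n<\sigma,\ W_n\geq\Lambda a). \]
Decomposing according to the last ruin time, we get
\[ \psi(a)=(1-\psi(0))\sum_{n\geq1}\P(Z^{(a)}_n=0). \]
For $a=0$ this reads $\psi(0)=(1-\psi(0))(\E\sigma-1)$. Hence $\E\sigma=1/(1-\psi(0))$, which proves \eqref{ruinformula}. The measure $(\E\sigma)^{-1}\sum_{n\geq1}\P(n<\sigma,\ W_n\in\cdot\,)$ has mass $\psi(0)$. Placing the remaining mass at $(-\infty,\dots,-\infty)$ gives the law of $M$. \qed

The next theorem shows that none of the rows of $\Lambda$ can be spared. It includes the case $N=\infty$.

\begin{Theorem}\label{Th:law}
Assume (H1) and fix $c\gg0$.

(i) There is a model satisfying (H2) with the following property. Every matrix $\Lambda'$ that represents it has, for each $\nu\in\cN$, a row that is a nonzero multiple of $\nu R^{-1}$. In particular, $\Lambda'$ has at least $N$ rows.

(ii) The same conclusion holds for every matrix that represents all models satisfying (H2) in which $X_1$ has a density and unbounded marginals.

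Both statements remain true if $\geq$ is replaced by $\gg$ in \eqref{rep}.
\end{Theorem}

\proof Let $\nu\in\cN$ be proportional to $e_iB_{j_1}\cdots B_{j_k}$. Overwrite $j_k,\dots,j_1$ in turn, and then test coordinate $i$. With suitable data, this schedule accepts a vector $\theta$ of the unit ball exactly when $\nu\theta\leq0$. Lemma~\ref{Lem:sim} gives a finite input sequence $u^\nu$ and a point $a^\nu\gg0$ such that, near $a^\nu$, the set $K(u^\nu)$ coincides with the half space
\[ \{a:\ \nu R^{-1}(a-a^\nu)\leq0\}. \]

The sequences $u^\nu$ contain countably many vectors in all. Write each as $\alpha c-x$ with $\alpha>0$ and $x\geq0$. Give $X_1$ a law with finite mean and unbounded marginals that has an atom at each such $x$. Give $A_1$ a law with an atom at each such $\alpha$, and with a finite mean so large that $\E U_1\gg0$. This is our model.

Fix $\nu$, and let $n$ be the length of $u^\nu$. Consider the event $\Omega_\nu$ that $(U_1,\dots,U_n)=u^\nu$ and $Z^{(0)}_k\neq0$ for all $k>n$. Since $0\in K(u^\nu)$ and $\psi(0)<1$, we have $\P(\Omega_\nu)>0$.

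On $\Omega_\nu$, ruin occurs from $a$ if and only if $a\in K(u^\nu)$. Indeed, $Z^{(a)}_k=0$ implies $Z^{(0)}_k=0$. So $k\leq n$, the two processes agree from time $k$ on, and $Z^{(a)}_n=Z^{(0)}_n=0$. Off $\Omega_\nu$, the indicator of ruin is still nonincreasing in $a$. Hence, for every $a$ near $a^\nu$ on the boundary of the half space,
\begin{equation}\label{jump}
\psi(a)-\psi(a+s\one)\geq\P(\Omega_\nu)>0\qquad\mbox{for all small }s>0 .
\end{equation}

We may assume that $\Lambda'$ has no zero row. Such a row imposes a condition independent of $a$, and we can set $M=-\infty$ where that condition fails. Let $\mathcal H$ be the countable union of the hyperplanes $\{a:(\Lambda'a)_l=x\}$, where $x$ is a finite atom of $M_l$. At each point outside $\mathcal H$, the function $a\mapsto\P(M\geq\Lambda'a)$ is continuous and equals $\P(M\gg\Lambda'a)$. We shall use \eqref{rep} only outside $\mathcal H$.

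Suppose no row of $\Lambda'$ is a multiple of $\nu R^{-1}$. Then the point $a$ in \eqref{jump} can be chosen outside $\mathcal H$. The line through $a$ in the direction $\one$ meets $\mathcal H$ in a countable set. Letting $s\downarrow0$ outside this set, we get $\psi(a+s\one)\to\psi(a)$, which contradicts \eqref{jump}. This proves (i).

For (ii), replace $X_k$ by $X_k+\varepsilon\xi_k$, with the $\xi_k$ i.i.d., uniform on $[0,1]^d$, and independent of everything else. For $0<\varepsilon\leq\varepsilon_0$, with $\varepsilon_0$ small, these models belong to the stated class. Let $\psi^\varepsilon$ and $M^\varepsilon$ correspond to them.

The ruin events decrease as $\varepsilon\downarrow0$. All the ruin times are bounded by the last ruin time for $\varepsilon_0$, which is almost surely finite. Also, ruin at a fixed time is a closed condition on the inputs. Hence $\psi^\varepsilon(a)\downarrow\psi(a)$ for every $a$. By compactness of $[-\infty,\infty]^m$, a subsequence of $M^\varepsilon$ converges in law to some $M$. Then \eqref{rep} holds outside the set $\mathcal H$ belonging to $M$, and the preceding argument applies. \qed

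Together with Theorem~\ref{Th:class}, these two theorems show that $R^{-1}$ represents every model satisfying (H2) if and only if (G1) holds. Some finite matrix does so if and only if (G2) holds.

\subsection{Almost sure duals for Cram\'er--Lundberg networks}

Under (H3) each claim falls on one company, so the inputs fill only a small part of $\R^d$. The lower bounds for continuous duals survive this restriction.

\begin{Theorem}\label{Th:CL}
Assume (H1)--(H3) and fix $n$. Let $F$ be an $\R^m$-valued function of $(A_k,I_k,J_k)_{k\leq n}$ which, for each value of $(I_1,\dots,I_n)$, is $C^1$ on a dense open subset of $(0,\infty)^{2n}$. Suppose that for each $a\in\R^d_+$ there is a set $C_a\subseteq\R^m$ such that
\[ Z^{(a)}_n=0\ \Longleftrightarrow\ F\in C_a,\qquad\mbox{almost surely on }\{Z^{(0)}_n=0\}. \]

(i) If (G1) fails and $n\geq2d$, then $m\geq d+1$.

(ii) If (G2) fails, then $m\geq\lfloor(\lfloor n/d\rfloor-3)/2\rfloor$.

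(iii) If the graph is a rooted forest and $n$ is large enough, then $m\geq N$.
\end{Theorem}

\proof Let $m_0$ be the asserted bound; we may assume $m_0\geq1$. In each case, Section 2 provides $n'\leq n/d$ and a continuous family $u(t)\in\cA_{n'}$, indexed by an $m_0$-cube, whose ruin sets are pairwise different. We first realize this family by claims on single companies. For $x\geq0$,
\begin{equation}\label{split}
\Psi(\Psi(\eta)-x)=\Psi(\eta-x),
\end{equation}
because every $y\geq0$ with $\eta-x+Ry\geq0$ satisfies $y\geq\Phi(\eta)$. Relabel the companies so that column $d$ of $R^{-1}$ is $\gg0$. Write each entry of $u(t)$ as $\alpha c-x$, with a large fixed $\alpha$ and $x\geq0$. By \eqref{split}, it can be replaced by the $d$ inputs
\[ \alpha c-x_1e_1^t,\quad -x_2e_2^t,\quad\dots,\quad-x_de_d^t. \]
Prefix zero inputs to reach length $n$. This fixes a sequence of labels with $I_n=d$. It also gives a continuous family $\xi(t)$ of values of $\xi=(A_k,J_k)_{k\leq n}\in\R^{2n}_+$ whose ruin sets $K(\xi(t))$ are pairwise different.

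This family lies on the boundary of $\R^{2n}_+$, and we use convexity to pass to an open set. By Lemma~\ref{Lem:T}(iii), a capital $a\geq0$ belongs to $K(\xi)$ exactly when there are vectors $x^{(k)}$ such that
\[ R^{-1}a\leq x^{(1)}\leq\dots\leq x^{(n-1)}\leq R^{-1}b_n,\qquad Rx^{(k)}\geq b_k . \]
The $b_k$ are linear in $\xi$. So $\mathcal K=\{(a,\xi):\xi\geq0,\ a\in K(\xi)\}$ is a polyhedral cone, say $\mathcal K=\{\Xi a\leq\Xi'\xi\}$. It has interior points: take $a,\xi\gg0$ with $J_n$ large, and use $R^{-1}e_d^t\gg0$.

On the projection $\mathcal P$ of $\mathcal K$ to the $\xi$ coordinates, define
\[ H_l(\xi)=\max\{(\Xi a)_l:\ a\in K(\xi)\}. \]
Then $K(\xi)=\{a:\Xi a\leq H(\xi)\}$, so $H(\xi)$ and $K(\xi)$ determine each other. By linear programming duality, each $H_l$ is a minimum of finitely many linear functions. Hence $\mathcal P$ is a finite union of closed full dimensional cones, on each of which $H$ is linear. One of these cones contains $\xi(t)$ for all $t$ in some subcube. Since $t\mapsto H(\xi(t))$ is continuous and injective, $H$ has rank at least $m_0$ on that cone. Let $O$ be its interior.

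For $\xi\in O$, the closed convex set $K(\xi)$ has nonempty interior, so its rational points determine it. Given the labels, the law of $\xi$ is equivalent to Lebesgue measure on $(0,\infty)^{2n}$. Applying the hypothesis to all rational $a$, we find a subset of $O$ of full measure on which $F(\xi)=F(\xi')$ implies $H(\xi)=H(\xi')$.

Shrink $O$ so that $F$ is $C^1$ on it, with constant rank $r\leq m$. By the rank theorem there are local $C^1$ coordinates $(x,y)\in\R^r\times\R^{2n-r}$ in which $F$ depends only on $x$. By Fubini's theorem and continuity, $H$ also depends only on $x$. Therefore $m_0\leq r\leq m$. \qed

\subsection{Examples}

\begin{Example} Two or three companies: {\rm
For $d=2$, (G1) always holds, so $\delta=N=2$. For the matrix in Remark~\ref{Rem:counter} we have $\Pi(x_1,x_2)=(x_1,\min(x_2,2x_1))$. The first dual state $(1,6)$ is cut down to $(1,2)$, and the next state is $(1,-2)$. The dual is killed, which correctly signals that there is no ruin.

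For $d=3$ without branching, $\delta=N=3$. Suppose that Company 1 guarantees Companies 2 and 3. If nobody guarantees Company 1, then $\cN$ consists of $e_1,e_2,e_3$ and the direction of $(0,Q_{12},Q_{13})$, so $\delta=N=4$. If somebody does, then vertex 1 lies on a cycle and $\delta=N=\infty$. So for three companies the only values are $3$, $4$ and $\infty$.}
\end{Example}

\begin{Example} A parent company: {\rm
Suppose one company guarantees the other $d-1$, and there are no other guarantees. By Theorem~\ref{Th:forest}, $\delta=N=2^{d-1}$. The dual has one depot for the whole group and one for each nonempty set of subsidiaries. If $d\geq3$ and one subsidiary agrees to pay any positive share of the parent's deficits, however small, then $\delta=N=\infty$.}
\end{Example}

\begin{Example}\label{Ex:ring} A ring: {\rm
Let the arcs be $j\to j+1$ modulo $d$, where $d\geq2$, and put $q_j=Q_{j,j+1}$. These are the only irreducible treaties with a finite dimensional dual. Here $\Lambda=R^{-1}$. The cone $\{\theta:R\theta\geq0\}=\{\theta:\theta_j\geq q_j\theta_{j+1}\mbox{ for all }j\}$ is closed under coordinatewise maxima, so $\Pi(w)$ is its greatest element below $w$.

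Take $w_0=R^{-1}b$ with $b\geq0$, and put $\zeta_k=R\,\Pi(w_k)$. Then $\zeta_0=b$ and
\[ \zeta_k=\zeta_{k-1}-u_{n+1-k}-Rv, \]
where $v=w_k-\Pi(w_k)$ is the least nonnegative vector that makes the right side nonnegative. Such a vector exists exactly when $w_k\geq0$. With $y_j=q_jv_{j+1}$ we have $-Rv=(I-Q^*)y$, where $Q^*_{j+1,j}=1/q_j$ and all other entries of $Q^*$ vanish.

So the dual is again an insurance network, in which every guarantee is reversed and every share is inverted. As $Q^*$ has spectral radius greater than $1$, this network breaks down when its deficits cannot be covered. Networks of this type are studied in \cite{BC2025}. For any i.i.d.\ inputs, \eqref{duality} with $a=0$ gives
\[ \P(R^{-1}Z^{(0)}_n\leq R^{-1}b)=\P(\zeta\mbox{ survives $n$ steps}), \]
where $\zeta$ starts at $b$ and has inputs $-U_1,-U_2,\dots$ For $d=2$ the reversed network is the mutual deficit coverage model of \cite{IB2015}, with transfer costs $1/q_1$ and $1/q_2$. The identity is then a discrete time counterpart of Harrison's equivalence \cite{Ha2022}.}
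\end{Example}

\begin{thebibliography}{99}

\bibitem{AA2010} S.~Asmussen and H.~Albrecher: {\it Ruin Probabilities} (second edition). World Scientific, Singapore, 2010.

\bibitem{AS1996} S.~Asmussen and K.~Sigman: Monotone stochastic recursions and their duals. {\it Probab. Engrg. Inform. Sci.} {\bf 10} (1996) 1--20.

\bibitem{BBRW2014} E.S.~Badila, O.J.~Boxma, J.A.C.~Resing and E.M.M.~Winands: Queues and risk models with simultaneous arrivals. {\it Adv. Appl. Probab.} {\bf 46} (2014) 812--831.

\bibitem{BC2025} G.~Baker and A.~Chatterjee: Minimal solutions to the Skorokhod reflection problem driven by jump processes and an application to reinsurance. arXiv:2512.24491.

\bibitem{BS1999} B.~B{\l}aszczyszyn and K.~Sigman: Risk and duality in multidimensions. {\it Stochastic Process. Appl.} {\bf 83} (1999) 331--356.

\bibitem{CPS1992} R.W.~Cottle, J.S.~Pang and R.E.~Stone: {\it The Linear Complementarity Problem.} Academic Press, 1992.

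\bibitem{DS2023} A.~D'Andrea and S.~Stella: The cardinality of Kiselman's semigroups grows double-exponentially. arXiv:2303.13149.

\bibitem{Fo2012} L.~Forsberg: Effective representations of Hecke--Kiselman monoids of type A. arXiv:1205.0676.

\bibitem{GM2011} O.~Ganyushkin and V.~Mazorchuk: On Kiselman quotients of 0-Hecke monoids. arXiv:1006.0316.

\bibitem{Ha2022} J.M.~Harrison: Reflected Brownian motion in the quarter plane: an equivalence based on time reversal. {\it Stochastic Process. Appl.} {\bf 150} (2022) 1189--1203.

\bibitem{Iv2019} J.~Ivanovs: Stochastic decompositions in bivariate risk and queueing models with mutual assistance. arXiv:1911.06867.

\bibitem{IB2015} J.~Ivanovs and O.~Boxma: A bivariate risk model with mutual deficit coverage. {\it Insurance Math. Econom.} {\bf 64} (2015) 126--134.

\bibitem{KM2009} G.~Kudryavtseva and V.~Mazorchuk: On Kiselman's semigroup. {\it Yokohama Math. J.} {\bf 55} (2009) 21--46.

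\bibitem{Ra2014} S.~Ramasubramanian: Duality for multidimensional ruin problem. arXiv:1412.2657.

\bibitem{Ra2016} S.~Ramasubramanian: A multidimensional ruin problem and an associated notion of duality. {\it Stoch. Models} {\bf 32} (2016) 539--574.

\bibitem{Ra2021} S.~Ramasubramanian: Correction note to ``A multidimensional ruin problem and an associated notion of duality''. {\it Stoch. Models} (2021) 300--316, doi:10.1080/15326349.2020.1858876.

\bibitem{Sg1976} D.~Siegmund: The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. {\it Ann. Probab.} {\bf 4} (1976) 914--924.

\bibitem{SS2018} A.~Sturm and J.M.~Swart: Pathwise duals of monotone and additive Markov processes. {\it J. Theoret. Probab.} {\bf 31} (2018) 932--983.

\end{thebibliography}
\end{document}
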